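# Square-wave kernels decide robust stability of integral delay systems with interval kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider integral delay systems whose $n\times n$ kernel is known only to lie between two integrable bounds. We prove that all admissible kernels are stable if and only if the square-wave kernels are. These switch between the bounds with one common frequency, at phases that split into a row term and a column term. The same kernels decide whether the family has no imaginary roots, in which case all members have the same number of unstable roots. No square-wave pattern can be left out of a stability test that is valid for all bounds. Robust stability requires the integrated uncertainty radius to have spectral radius at most $\pi/2$, and this constant is sharp. For spline bounds with rational data, an algorithm returns the root count for every family without imaginary roots. For such bounds the problem is exactly decidable when the width of the interval is piecewise constant. It is NP-hard when $n$ is part of the input.

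## 1. Introduction

Integral delay systems describe renewal processes and the internal dynamics of predictor-based controllers. Lyapunov–Krasovskii functionals give sufficient conditions for their stability under kernel perturbations (Melchor-Aguilar et al. (2010), Morales-Sánchez & Melchor-Aguilar (2013), Melchor-Aguilar (2016)). For one known kernel of bounded variation with no imaginary roots, Ortiz et al. (2021) obtained a necessary and sufficient condition in terms of the delay Lyapunov matrix. Chitour et al. (2025) study robustness to perturbations of the delays, which is a different kind of uncertainty.

The closest work is Taghavian (2020), where the kernel is any function between two splines. That paper encloses the eigenvalues of the transformed kernel in a band of rectangles. If the band avoids $+1$, its Theorem 3 counts the unstable roots of all members. The hypothesis is only sufficient, and it can fail with no uncertainty at all. It forces the count to be a multiple of $n$. It also requires $\rho(\tilde M+\tilde M^T)<1$, where $\tilde M$ is the integral of the half-width of the interval. We know of no earlier exact test for this problem.

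Our main result, Theorem 1, replaces that hypothesis by a necessary and sufficient one, for arbitrary integrable bounds and every $n$. It reduces the infinite-dimensional family to test kernels with $2n$ real parameters, and it yields the exact robustness margin. Theorem 2 shows that this test set is the smallest universal one. Theorem 3 identifies $\rho(\tilde M)=\pi/2$ as the sharp limit on the uncertainty, whereas the band test needs $\rho(\tilde M)<1/2$. Theorems 4–6 treat computation.

Several ideas come from finite-dimensional theory. Extreme-point tests go back to Kharitonov (1978). Passing to the boundary of the root set is the idea behind the edge theorem (Bartlett et al. (1988), Fu et al. (1989)). For $n=1$, square waves are the continuous counterparts of the vertices of the value polygon of an interval polynomial (Barmish (1994)). Lemmas 3 and 4 are modelled on the results of Oettli & Prager (1964) and Rohn (1989) for real interval matrices, and Corollary 1 on a formula of Poljak & Rohn (1993).

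Section 2 states the problem, Section 3 contains the main results, and Section 4 gives the algorithm. Examples and conclusions follow in Sections 5 and 6. Throughout, $j=\sqrt{-1}$, $\rho$ is the spectral radius, $\sigma_{\min}$ is the least singular value, and $\|\cdot\|$ is the Euclidean or spectral norm. Matrix inequalities, $|\cdot|$ and the product $\circ$ are entrywise, and $\mathbf 1$ is the all-ones vector. Integrals without limits are over $[0,\bar\tau]$. Kernels that agree almost everywhere are identified.

## 2. Preliminaries

Consider

$$x(t)=\int_0^{\bar\tau}A(\tau)x(t-\tau)\,d\tau,\qquad \underline A(\tau)\le A(\tau)\le\bar A(\tau),\tag{1}$$

where $\underline A,\bar A\in L^1([0,\bar\tau],\mathbb R^{n\times n})$. Put

$$\hat A=\tfrac12(\bar A+\underline A),\qquad R=[r_{ik}]=\tfrac12(\bar A-\underline A),\qquad \tilde M=[\tilde m_{ik}]=\int R\,d\tau .$$

The family $\mathcal A$ of admissible kernels consists of all $\hat A+R\circ U$, where the *pattern* $U=[u_{ik}]$ is real and measurable with $|u_{ik}|\le1$. Define

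$$M_A(s)=\int A(\tau)e^{-s\tau}d\tau,\qquad B_A(s)=I-M_A(s),\qquad \Delta_A(s)=\det B_A(s),\tag{2}$$

and write $\hat B=B_{\hat A}$. The *roots* of $A$ are the zeros of $\Delta_A$. Let $\zeta(A)$ be the number of roots with positive real part, counted with multiplicity. A kernel is *stable* if all its roots have negative real part.

Let $\Sigma$ be the set of all roots of all admissible kernels. It is symmetric about the real axis. Its real parts are bounded above, since $|M_A(s)|\le\int(|\hat A|+R)e^{-\tau\operatorname{Re}s}d\tau$. The family is *robustly stable* if every member is stable, and *hyperbolic* if $\Sigma$ misses the imaginary axis.

For $\omega\geq0$ and phase vectors $\alpha,\beta$, define the *square-wave pattern*

$$W_{\omega,\alpha,\beta}(\tau)=\big[\operatorname{sgn}\cos(\omega\tau-\alpha_i-\beta_k)\big]_{i,k=1}^n .\tag{3}$$

The phases range over $\Theta=[0,2\pi]$ if $\omega>0$, and over $\Theta=\{0,\pi\}$ if $\omega=0$. Let $\mathcal S_\omega$ be the set of kernels $\hat A+R\circ W_{\omega,\alpha,\beta}$, and put $\mathcal S=\bigcup_{\omega>0}\mathcal S_\omega$.

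The finite set $\mathcal S_0$ consists of the kernels $\hat A+D_yRD_z$, where $D_y,D_z$ are diagonal with diagonal entries $\pm1$. It is contained in $\mathcal S$, as one sees by taking $\omega\bar\tau<\pi/2$. By dominated convergence, $\hat A+R\circ W_{\omega,\alpha,\beta}$ depends continuously in $L^1$ on $(\omega,\alpha,\beta)$ for $\omega>0$. In particular, $\mathcal S$ is connected.

We need two standard facts.

**Lemma 1**

If $\mathcal A$ is hyperbolic, then $\zeta(A)=\zeta(\hat A)$ for all $A\in\mathcal A$.

Proof:

By the Riemann–Lebesgue lemma, $M_A(s)$ and $M_{\hat A}(s)$ tend to zero as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. Hence one half-disk contains all unstable roots of the kernels on the segment from $\hat A$ to $A$, with no root on its boundary. The argument principle shows that the count is constant on the segment. ∎

**Lemma 2 (Baumann (1984); see Rohn (1989), Theorem 5.1)**

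Let $C$ and $\tilde M\ge0$ be real. All real matrices $X$ with $|X-C|\le\tilde M$ are nonsingular if and only if the numbers $\det(C-D_y\tilde MD_z)$ are all positive or all negative.

## 3. Main results

We first describe the values of $M_A(s)$ exactly. For $s=\nu+j\omega$ with $\omega\ge0$, let $\mathbb F=\mathbb C$ if $\omega>0$ and $\mathbb F=\mathbb R$ if $\omega=0$. Put

$$Z_{ik}(s)=\Big\{\int r_{ik}(\tau)u(\tau)e^{-s\tau}d\tau:\ u\text{ real},\ |u|\le1\Big\}\subset\mathbb F .$$

The entries of $M_A(s)-M_{\hat A}(s)$ range independently over these sets.

**Lemma 3**

Each $Z_{ik}(s)$ is compact and convex, and

$$\max_{z\in Z_{ik}(s)}\operatorname{Re}(e^{j\theta}z)=\int r_{ik}(\tau)e^{-\nu\tau}|\cos(\omega\tau-\theta)|\,d\tau.\tag{4}$$

Let $v,b\in\mathbb F^n$. Row $i$ of an admissible kernel can be chosen so that $(B_A(s)v)_i=b_i$ if and only if, for all $\theta\in\Theta$,

$$\operatorname{Re}\big\{e^{j\theta}(\hat B(s)v-b)_i\big\}\le\sum_k\int r_{ik}(\tau)\,\big|\operatorname{Re}(e^{j\theta}v_ke^{-s\tau})\big|\,d\tau.\tag{5}$$

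Proof:

The set $Z_{ik}(s)$ is a weak-* continuous linear image of the unit ball of $L^\infty$, so it is compact and convex. Pointwise maximization over $u(\tau)$ gives (4). The row equation is solvable exactly when $(\hat B(s)v-b)_i\in\sum_kv_kZ_{ik}(s)$. The right side of (5) is the support function of this compact convex subset of $\mathbb F$. ∎

Define

$$\delta(s)=\min_{A\in\mathcal A}\sigma_{\min}(B_A(s)).$$

The minimum exists by Lemma 3. The functions $B_A$ are equicontinuous on compact sets, so $\delta$ is continuous and $\Sigma=\{\delta=0\}$ is closed. The next lemma is the key step. It says that square waves produce the worst resolvent gain.

**Lemma 4**

If $s=\nu+j\omega\notin\Sigma$ and $\omega\ge0$, then $\delta(s)=\min_{S\in\mathcal S_\omega}\sigma_{\min}(B_S(s))$.

Proof:

Choose $A=\hat A+R\circ U$ and a unit vector $b\in\mathbb F^n$ such that $v=B_A(s)^{-1}b$ has the largest possible norm, namely $1/\delta(s)$. Then (5) holds for every row.

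We claim that for each $i$ it holds with equality at some $\theta=\alpha_i\in\Theta$. Suppose that row $i$ is strict for all $\theta$. Since $\Theta$ is compact, (5) for row $i$ remains true on a neighborhood of $v$ in $\mathbb F^n$. Choose a nonzero $w\in\mathbb F^n$ that is annihilated by the other $n-1$ rows of $B_A(s)$. For small $t>0$, Lemma 3 lets us change only row $i$ of $A$ to obtain $A_\pm\in\mathcal A$ with

$$B_{A_\pm}(s)(v\pm tw)=b .$$

One of the vectors $v\pm tw$ is longer than $v$. This contradicts maximality and proves the claim.

Write $v_k=|v_k|e^{j\beta_k}$ with $\beta_k\in\Theta$, and let $c_{ik}(\tau)=\cos(\omega\tau-\alpha_i-\beta_k)$. Equality in (5) reads

$$\sum_k|v_k|\int r_{ik}\,e^{-\nu\tau}\big(|c_{ik}|-u_{ik}c_{ik}\big)\,d\tau=0 .$$

Every integrand is nonnegative, and $c_{ik}\ne0$ almost everywhere. Therefore $r_{ik}u_{ik}=r_{ik}\operatorname{sgn}c_{ik}$ whenever $v_k\ne0$. So $S=\hat A+R\circ W_{\omega,\alpha,\beta}$ agrees with $A$ in every column for which $v_k\neq0$. It follows that $B_S(s)v=b$, and hence $\sigma_{\min}(B_S(s))\le\delta(s)$. The reverse inequality holds because $S\in\mathcal A$. ∎

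We can now state the main theorem.

**Theorem 1**

Let $\underline A\le\bar A$ be arbitrary integrable bounds.

(a) The following statements are equivalent.

1. No admissible kernel has an imaginary root, and all admissible kernels have the same number of unstable roots.
2. No kernel in $\mathcal S$ has an imaginary root.
3. The numbers $\det(\hat B(0)-D_y\tilde MD_z)$ are all positive or all negative, and $\Delta_S(j\omega)\ne0$ for all $\omega>0$ and $S\in\mathcal S_\omega$.

(b) If an admissible kernel has a root $\nu+j\omega$ with $\omega\ge0$, then some $S\in\mathcal S_\omega$ has a root $\nu'+j\omega$ with $\nu'\ge\nu$.

In particular, the supremum of the real parts of the roots is the same for $\mathcal A$ and $\mathcal S$. The family $\mathcal A$ is robustly stable if and only if every kernel in $\mathcal S$ is stable.

Proof:

Let $s^*\in\Sigma$ have imaginary part $\omega^*\geq0$, and suppose that $s_m\to s^*$ with $s_m\notin\Sigma$. If $\omega^*=0$, suppose also that the $s_m$ are real. We show that

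$$s^*\text{ is a root of some }S\in\mathcal S_{\omega^*}.\tag{6}$$

Lemma 4 gives $S_m\in\mathcal S_{\operatorname{Im}s_m}$ with $\sigma_{\min}(B_{S_m}(s_m))=\delta(s_m)\to0$. Along a subsequence the phases of $S_m$ converge, so $S_m\to S\in\mathcal S_{\omega^*}$ in $L^1$. Then $B_S(s^*)$ is singular, which proves (6).

For (b), let $\nu'$ be the largest real number with $\nu'+j\omega\in\Sigma$. It exists because $\Sigma$ is closed and its real parts are bounded above. Apply (6) with $s_m=\nu'+1/m+j\omega$.

In (a), statement 1 clearly implies statement 2. Under statement 2, the real continuous function $S\mapsto\Delta_S(0)$ has no zero on the connected set $\mathcal S\supset\mathcal S_0$. It therefore has constant sign, and statement 3 follows.

Assume statement 3. Since $|B_A(0)-\hat B(0)|\le\tilde M$, Lemma 2 gives $0\notin\Sigma$. If $\Sigma$ met the imaginary axis, there would be a least $\omega^*>0$ with $j\omega^*\in\Sigma$. Applying (6) with $s_m=j\omega_m$ and $\omega_m\uparrow\omega^*$ contradicts statement 3. Thus $\mathcal A$ is hyperbolic, and Lemma 1 gives statement 1. ∎

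If the band of Taghavian (2020) avoids $+1$, the family is hyperbolic. So Theorem 1 covers every case of that test, together with every other case in which the family has no imaginary roots.

Theorem 1 also gives the exact margin. Let $\mathcal A_\gamma$ be the family with center $\hat A$ and radius $\gamma R$, and put

$$\gamma^*=\inf\{\gamma\ge0:\mathcal A_\gamma\text{ is not hyperbolic}\}.$$

Let $\rho_{\mathbb R}(X)$ be the largest modulus of a real eigenvalue of $X$, or zero if there is none.

**Corollary 1**

If $\hat A$ has no imaginary root, then

$$\frac1{\gamma^*}=\sup_{\omega\ge0}\ \sup_{S\in\mathcal S_\omega}\rho_{\mathbb R}\big(\hat B(j\omega)^{-1}M_{S-\hat A}(j\omega)\big).$$

Proof:

If $\lambda\ne0$ is a real eigenvalue of one of these matrices, then $\hat A+(S-\hat A)/\lambda\in\mathcal A_{1/|\lambda|}$ has the root $j\omega$.

Conversely, suppose that $\mathcal A_\gamma$ is not hyperbolic, so that statement 3 fails for it. If it fails at some $\omega>0$, then $1/\gamma$ is such an eigenvalue. Otherwise some $\det(\hat B(0)-\gamma D_y\tilde MD_z)$ is zero or differs in sign from $\det\hat B(0)$. This determinant then vanishes when $\gamma$ is replaced by some $\gamma'\in(0,\gamma]$, and $1/\gamma'$ is such an eigenvalue. ∎

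Kharitonov's theorem needs only four test polynomials, so one may hope to shrink $\mathcal S$. This is not possible.

**Theorem 2**

Fix $n$, $\bar\tau$ and a pattern $W=W_{\omega,\alpha,\beta}$ with $\omega>0$. There are a bounded center $\hat A$ and a constant radius $R=\epsilon\mathbf 1\mathbf 1^T$, with $\epsilon>0$, for which $\hat A+\epsilon W$ is the only admissible kernel that is not stable.

Consequently, a set of patterns whose stability decides robust stability for all integrable bounds must contain every square-wave pattern.

Proof:

We first construct a marginally stable kernel. Let $T=\bar\tau/21$, and put

$$f_0(s)=1-\frac1{e^T-1}\int_0^Te^{-s\tau}d\tau,\qquad f_1(s)=\frac{f_0(s)}{s+1}.$$

Since $T<e^T-1$, the function $f_0$ has no zero in $\operatorname{Re}s\ge0$. The function $f_1$ is the transform of $e^{-\tau}(e^T-e^\tau)/(e^T-1)$, supported on $[0,T]$. For $\kappa>0$, let

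$$f(s)=(s^2+\omega^2)(s+\kappa)^5f_1(s)^7 .$$

Expanding the polynomial factor in powers of $s+1$ gives $f=f_0^7+\sum_{l<7}a_lf_0^lf_1^{7-l}$ with real $a_l$. Hence $1-f$ is the transform of a bounded real kernel on $[0,\bar\tau/3]$. The only zeros of $f$ in $\operatorname{Re}s\ge0$ are the simple zeros $\pm j\omega$. As $\kappa$ varies, $5\arg(j\omega+\kappa)$ covers $(0,5\pi/2)$. We can therefore choose $\kappa$ so that

$$f'(j\omega)=|f'(j\omega)|e^{-j(\alpha_1+\beta_1)}.$$

Transforms of bounded real functions on $[0,\bar\tau/3]$ take every complex value at $j\omega$, because $\cos\omega\tau$ and $\sin\omega\tau$ are linearly independent. Let $e_1$ be the first unit vector. Choose vectors $p(s),q(s)$ of such transforms, with $p_1=q_1=0$, so that $w=e_1+p(j\omega)$ and $v=e_1+q(j\omega)$ have entries

$$w_i=e^{j(\alpha_i-\alpha_1)},\qquad v_k=e^{j(\beta_k-\beta_1)}.$$

Define

$$B_0(s)=(I-e_1p(s)^T)\operatorname{diag}(f(s),1,\dots,1)\,(I-q(s)e_1^T).$$

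Then $B_0=B_{A_0}$ for a bounded real kernel $A_0$ on $[0,\bar\tau]$. Moreover, $\det B_0=f$ and $\operatorname{adj}B_0(j\omega)=vw^T$.

Now take $\hat A=A_0-\epsilon W$. The admissible kernels are $A=A_0-\epsilon W\circ X$ with $0\le x_{ik}(\tau)\le2$. Put $\xi=\sum_{i,k}\int x_{ik}\,d\tau\le2n^2\bar\tau$. On $\operatorname{Re}s\ge-1$,

$$\Delta_A(s)=f(s)+\epsilon\operatorname{tr}\big(\operatorname{adj}B_0(s)\,M_{W\circ X}(s)\big)+O(\epsilon^2\xi^2).$$

Here and below, the constants do not depend on $X$ or on small $\epsilon$.

Outside small disks around $\pm j\omega$, $|f|$ is bounded away from zero in the closed right half-plane. For small $\epsilon$, Rouché's theorem thus leaves only one conjugate pair of roots that could lie in this half-plane. Its upper member is $s_A=j\omega+O(\epsilon\xi)$. Substituting this into the expansion gives

$$s_A=j\omega-\epsilon\,\frac{w^TM_{W\circ X}(j\omega)v}{f'(j\omega)}+O(\epsilon^2\xi^2).$$

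With $c_{ik}(\tau)=\cos(\omega\tau-\alpha_i-\beta_k)$, our choice of phases yields

$$\operatorname{Re}s_A=-\frac{\epsilon}{|f'(j\omega)|}\sum_{i,k}\int x_{ik}|c_{ik}|\,d\tau+O(\epsilon^2\xi^2).\tag{7}$$

There is a constant $C$ such that, for every $t>0$, the measures of the sets $\{|c_{ik}|\le t\}$ sum to at most $Ct$. For $\xi>0$ and $t=\xi/(4C)$, these sets carry at most half of the mass $\xi$. So the sum in (7) is at least $\xi^2/(8C)$.

For one sufficiently small $\epsilon$, it follows that $\operatorname{Re}s_A<0$ whenever $\xi>0$. The remaining kernel is $A_0=\hat A+\epsilon W$, which has the roots $\pm j\omega$. ∎

We next bound the frequencies that need testing. Admissible kernels can oscillate, so the Riemann–Lebesgue lemma is not uniform over $\mathcal A$. The following form of Fejér's averaging lemma gives the correct limit. For a function $r$ on $[0,\bar\tau]$, let $\operatorname{Var}r$ be the total variation of its extension by zero to $\mathbb R$.

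**Lemma 5**

If $r$ has bounded variation, then for all $\omega>0$ and all $\theta$,

$$\Big|\int r(\tau)|\cos(\omega\tau-\theta)|\,d\tau-\frac2\pi\int r\,d\tau\Big|\le\frac{\operatorname{Var}r}{4\omega}.\tag{8}$$

For every $r\in L^1$, the left side tends to zero as $\omega\to\infty$, uniformly in $\theta$.

Proof:

The function $|\cos x|-2/\pi$ has a $\pi$-periodic primitive $\Phi$, which equals $\sin x-2x/\pi$ on $[-\pi/2,\pi/2]$. Its maximum modulus is $0.2105\ldots<1/4$. Integration by parts writes the difference as $-\omega^{-1}\int_{\mathbb R}\Phi(\omega\tau-\theta)\,dr(\tau)$, which gives (8). The last assertion follows by approximating $r$ in $L^1$ with step functions. ∎

**Theorem 3**

(a) If $\rho(\tilde M)>\pi/2$, then $j\omega\in\Sigma$ for all large $\omega$. The family is then not hyperbolic, whatever its center.

(b) Let $\rho(\tilde M)<\pi/2$ and let the bounds have bounded variation. Put

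$$V=\Big[\operatorname{Var}\hat a_{ik}+\tfrac14\operatorname{Var}r_{ik}\Big],\qquad\bar\omega=\rho\Big(\big(I-\tfrac2\pi\tilde M\big)^{-1}V\Big).\tag{9}$$

Then $\rho(M_A(j\omega))<1$ for all $A\in\mathcal A$ and all $\omega>\bar\omega$.

Proof:

(a) Choose $c$ with $1/\rho(\tilde M)<c<2/\pi$. By (4) and Lemma 5, for large $\omega$ each $Z_{ik}(j\omega)$ contains the centered disk of radius $c\,\tilde m_{ik}$. So $\hat B(j\omega)-z\tilde M$ is a value of $B_A(j\omega)$ for every complex $z$ with $|z|\le c$.

As $\omega\to\infty$, the polynomial $\det(\hat B(j\omega)-z\tilde M)$ tends to $\det(I-z\tilde M)$. The limit equals one at $z=0$, and by the Perron–Frobenius theorem it vanishes at $z=1/\rho(\tilde M)$. Hurwitz's theorem gives a zero in $|z|<c$ for all large $\omega$.

(b) Integration by parts, (4) and (8) give $|M_A(j\omega)|\le N:=\frac2\pi\tilde M+V/\omega$. Let $G=(I-\frac2\pi\tilde M)^{-1}\ge I$. For $\omega>\bar\omega$, the vector $x=(I-GV/\omega)^{-1}G\mathbf 1$ is positive and satisfies $Nx=x-\mathbf 1$. Hence $\rho(M_A(j\omega))\le\rho(N)<1$. ∎

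Example 1 shows that $\pi/2$ cannot be lowered in (a).

We turn to exact decision. Call the bounds *rational splines* if they are piecewise polynomials with rational coefficients on a uniform mesh of rational step $h$. In this case $\rho(\tilde M)$ is algebraic, so it differs from $\pi/2$.

We use the following result of McCallum & Weispfenning (2012). There is a decision procedure for prenex sentences over $\mathbb R$ built from integer polynomial equations and inequalities in the variables and in $\arctan t$, where $t$ is the outermost quantified variable.

**Theorem 4**

Let the bounds be rational splines.

(a) If $R$ is piecewise constant, hyperbolicity is decidable, including in marginal cases.

(b) For $R$ of any degree, there is a procedure that never gives a wrong answer. It decides hyperbolicity except possibly when $\gamma^*=1$ and the family is not hyperbolic.

Proof:

(a) Compare $\rho(\tilde M)$ with $\pi/2$. If it is larger, Theorem 3 gives the answer. Otherwise, refine the mesh until $h\bar\omega<\pi$. The sign condition in statement 3 of Theorem 1 is a finite rational computation. It remains to test the frequencies with $0<\omega h<\pi$. For these, write

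$$\omega h=2\arctan t,\qquad z=e^{-j\omega h}=\frac{1-jt}{1+jt},\qquad t>0 .$$

Fix an entry, and put $\phi=\alpha_i+\beta_k$. The square wave switches at most once inside the cell $[lh,(l+1)h]$. Let $w_0,w_1$ be its values just inside the two ends. They are the signs of $\operatorname{Re}(e^{j\phi}z^l)$ and $\operatorname{Re}(e^{j\phi}z^{l+1})$, except that if one of these vanishes, both equal the sign of the other. At a switch, $e^{-j\omega\tau}=-jw_0e^{-j\phi}$. Direct integration therefore gives

$$\int_{lh}^{(l+1)h}\operatorname{sgn}\cos(\omega\tau-\phi)\,e^{-j\omega\tau}d\tau=\frac{w_0z^l-w_1z^{l+1}}{j\omega}+\frac{|w_1-w_0|\,e^{-j\phi}}{\omega}.$$

Also, $M_{\hat A}(j\omega)$ is a polynomial in $z$ and $1/(j\omega)$ with rational coefficients.

Represent each $e^{j\alpha_i}$ and $e^{j\beta_k}$ by two real variables on the unit circle. List the finitely many sign cases and clear denominators. The assertion that $\Delta_S(j\omega)=0$ for some $\omega\in(0,\pi/h)$ and $S\in\mathcal S_\omega$ becomes an existential sentence of the kind described above. So it is decidable.

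(b) For $m=1,2,\dots$, compute rational step matrices $0\le R_m^-\le R\le R_m^+$ whose entries are within $1/m$ of those of $R$. Apply (a) to both. Answer yes if the outer family is hyperbolic, and no if the inner family is not. Either answer is correct by inclusion.

Suppose that $\mathcal A$ is hyperbolic. Then $\rho(\tilde M)<\pi/2$. Apply Theorem 3(b) to the radius $R+\epsilon\mathbf 1\mathbf 1^T$ for a small fixed $\epsilon$. This confines the imaginary roots of all outer families with $m\geq1/\epsilon$ to one compact interval. There $\delta$ has a positive minimum, and passing to $R_m^+$ lowers it by at most $n\bar\tau/m$. So the procedure stops.

Suppose instead that $\gamma^*<1$. Then a member of $\mathcal A_\gamma$, for some $\gamma<1$, has a root $j\omega$ with $\omega\geq0$. Unless $r_{ik}=0$, the support function (4) at $j\omega$ has a positive minimum on $\Theta$. The inner support functions converge to it uniformly. For large $m$, the inner value sets thus contain all the sets $\gamma Z_{ik}(j\omega)$. The inner family then has the root $j\omega$, and the procedure stops. ∎

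The cost of an exact test cannot be polynomial in $n$ unless P = NP.

**Theorem 5**

For constant rational bounds and $\bar\tau=1$, with $n$ part of the input, it is NP-hard to decide whether hyperbolicity fails. The same holds for robust stability.

Proof:

For a rational square matrix $C$, it is NP-hard to decide whether $c:=\max_{y,z\in\{\pm1\}^m}y^TCz$ is at least one (Poljak & Rohn (1993), Rohn (2000)). Take

$$\hat A=\begin{bmatrix}0&C\\0&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0\\\mathbf 1\mathbf 1^T&0\end{bmatrix},\qquad g(s)=\int_0^1e^{-s\tau}d\tau .$$

If $U$ is the lower left block of $A$, then $\Delta_A=\det(I-gM_{CU})$. Every column of $CU(\tau)$ has $\ell_1$ norm at most $c$. Thus the induced $\ell_1$ norm of $gM_{CU}$ is at most $c$ in $\operatorname{Re}s\ge0$, and $c<1$ implies robust stability.

If $c\ge1$, choose maximizers $y,z$ and put $U=zy^T/c$. Then $\Delta_A(0)=1-y^TCz/c=0$. ∎

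## 4. Algorithm

The following algorithm needs no quantifier elimination. Assume that the bounds have bounded variation and that $\rho(\tilde M)\ne\pi/2$. Both assumptions hold for rational splines, and in that case $B_S(j\omega)$ has a closed form. Fix a tolerance $\varepsilon\ge0$ and a positive number $\Lambda\ge\|\int\tau(|\hat A|+R)\,d\tau\|$. Put

$$\eta(\omega)=4(\bar\tau+\pi/\omega)\,\big\|[\sup r_{ik}]\big\| .$$

For a matrix $X$ with eigenvalues in the open right half-plane, let $\vartheta(X)$ be the sum of their principal arguments.

**Algorithm:**

1. If $\rho(\tilde M)>\pi/2$, report that the family is not hyperbolic. Otherwise choose $\Omega>\bar\omega$, with $\bar\omega$ from (9).

2. If the numbers $\det(\hat B(0)-D_y\tilde MD_z)$ are not all positive or all negative, report that the family is not hyperbolic. Otherwise set $p=0$, $\omega_0=0$ and $d_0=\min_{S\in\mathcal S_0}\sigma_{\min}(B_S(0))$.

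3. Set $\omega_{p+1}=\min\{\Omega,\ \omega_p+d_p/(2\Lambda)\}$ and increase $p$ by one.

4. For $L=1,2,4,\dots$, compute the minimum $m_L$ of $\sigma_{\min}(B_S(j\omega_p))$ over those $S\in\mathcal S_{\omega_p}$ whose phases are multiples of $2\pi/L$, with $\beta_1=0$. As soon as $m_L\ge2\eta(\omega_p)/L$, set $d_p=m_L/2$ and go to step 5.

5. If $\omega_p<\Omega$, return to step 3. Otherwise report that the family is hyperbolic and that every member has

$$\zeta=\frac1\pi\Big[\vartheta\big(\hat B(j\Omega)\big)-\sum_{l=0}^{p-1}\vartheta\big(\hat B(j\omega_l)^{-1}\hat B(j\omega_{l+1})\big)\Big]\tag{10}$$

unstable roots.

If step 2 or step 4 meets a value $\sigma_{\min}(B_S(j\omega))\le\varepsilon$, stop and return this $S$ and $\omega$ as a witness.

**Theorem 6**

Under the assumptions of this section, and in exact arithmetic, every report is correct. With $\varepsilon=0$, the algorithm returns a count if and only if the family is hyperbolic. With $\varepsilon>0$, it always stops.

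More precisely, suppose that step 3 is reached and that $\mu=\max\{\varepsilon,\min_{0\le\omega\le\Omega}\delta(j\omega)\}$ is positive. Then at most $1+4\Lambda\Omega/\mu$ positive frequencies are visited. Each needs $O\big((1+4\eta(\omega_1)/\mu)^{2n-1}\big)$ singular value computations, where $\omega_1\ge\min\{\Omega,\mu/(2\Lambda)\}$.

Proof:

The reports in steps 1 and 2 follow from Theorems 3 and 1. We show by induction that $0<d_p\le\delta(j\omega_p)$. For $p=0$, this follows from Lemmas 2 and 4.

Each $B_A(j\omega)$ is $\Lambda$-Lipschitz in $\omega$. The induction hypothesis therefore gives $\delta(j\omega)\ge d_p/2$ on $[\omega_p,\omega_{p+1}]$. In particular, Lemma 4 applies at the next frequency, which we call $\omega$.

A common shift of the phases allows us to take $\beta_1=0$. Rounding them to the grid changes each $\alpha_i+\beta_k$ by at most $2\pi/L$. This changes an entry of (3) on a set of measure at most

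$$\Big(1+\frac{\omega\bar\tau}{\pi}\Big)\frac{2\pi}{L\omega}.$$

So $B_S(j\omega)$ changes in norm by at most $\eta(\omega)/L$. By Lemma 4,

$$m_L-\eta(\omega)/L\le\delta(j\omega)\le m_L .$$

The stopping rule of step 4 now gives $0<m_L/2\le\delta(j\omega)$, which completes the induction. If the algorithm reaches $\Omega$, Theorem 3(b) excludes imaginary roots at higher frequencies. The family is then hyperbolic.

On $[\omega_l,\omega_{l+1}]$ we have $\|\hat B(j\omega_l)^{-1}\hat B(j\omega)-I\|\le1/2$. The corresponding term of the sum in (10) is thus the increment of $\arg\Delta_{\hat A}(j\omega)$ on that interval. For $\omega\ge\Omega$, the eigenvalues of $\hat B(j\omega)$ stay in the right half-plane and tend to one. The remaining increment is therefore $-\vartheta(\hat B(j\Omega))$. By the argument principle, the total increment over $[0,\infty)$ equals $-\pi\zeta(\hat A)$. Together with Lemma 1, this proves (10).

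Finally, as long as the algorithm continues, $d_0\ge\mu$ and $m_L\ge\mu$. Hence $d_p\ge\mu/2$, and step 4 ends no later than the first $L\ge2\eta(\omega_p)/\mu$. Each grid has $L^{2n-1}$ points, and $\eta$ is nonincreasing. These facts give the stated bounds. For a hyperbolic family with $\varepsilon=0$, we have $\mu>0$ and no witness exists, so a count is returned. ∎

## 5. Numerical evaluations

All values below are derived analytically. We write $g(s)=\int_0^1e^{-s\tau}d\tau$. For $\bar\tau=1$ and a constant scalar radius $r$, (4) and (8) give

$$|z|\le r\min\Big\{1,\ \frac2\pi+\frac1{2\omega}\Big\}\qquad\text{for }z\in Z(j\omega).\tag{11}$$

**Example 1**

Let $n=1$, $\bar\tau=1$, $\hat A(\tau)=-K(1-\tau)$ with $K>0$, and $R=r$. Then $\hat B(j\omega)=1+K\psi(\omega)$, where

$$\psi(\omega)=\frac{(1-\cos\omega)-j(\omega-\sin\omega)}{\omega^2},\qquad\psi(0)=\tfrac12 .$$

The function $\psi$ never vanishes and has nonnegative real part. So $\hat A$ is stable, and $|\hat B(j\omega)|\ge\max\{1,K|\psi(\omega)|\}$.

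If $r<\pi/2$, the bound (11) is below one outside a compact frequency interval. On that interval, $K|\psi|>r$ for large $K$. Thus every $r<\pi/2$ occurs in a robustly stable family, and the constant in Theorem 3(a) is sharp.

For instance, $K=30$ and $r=3/2$ work. The bound (11) is below one for $\omega\ge17$, and $|\psi|\ge16/289$ for $\omega\le17$. The band test of Taghavian (2020) requires $r<1/2$.

The two bounding kernels alone would give a wrong answer. For $K=30$ and $r<10$, both satisfy $B_A(0)>0$. The inequality $3(1-\sin\omega/\omega)\ge1-\cos\omega$ gives $\operatorname{Im}B_A(j\omega)<0$ for $\omega>0$, so both are stable. Yet robust stability fails for every $r>\pi/2$.

**Example 2**

Let $\bar\tau=1$, and take

$$\hat A=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad R=\begin{bmatrix}0&r\\r&0\end{bmatrix}.$$

The band test fails even for $r=0$, since its rectangle at $\omega=0$ is centered at $+1$. Here $\Delta_A=1-2g-z_{12}z_{21}$ with $z_{ik}\in Z_{ik}$. With $x=\omega/2$,

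$$|1-2g(j\omega)|^2=1+\frac{4\sin x\,(\sin x-x\cos x)}{x^2}\ge1\qquad(0\le\omega\le2\pi).$$

For $\omega\ge2\pi$, we have $|1-2g|\ge1-1/\pi>0.68$, while (11) gives $|z_{12}z_{21}|\le0.52r^2$. So the family is hyperbolic for $r<1$. For $r\ge1$, the choice $z_{12}=-z_{21}=1$ gives a root at zero.

The curve $1-2g(j\omega)$, $\omega\geq0$, runs from $-1$ to $+1$ in the closed upper half-plane. Hence for $r<1$ every member has exactly one unstable root, and $1$ is the exact margin.

**Example 3**

Consider Example 2 of Taghavian (2020), where

$$\hat A(\tau)=0.0005\tau-0.0267,\qquad R(\tau)=r_c\sqrt{1+\tau^2}.$$

We show that for $\bar\tau\in\{2,5\}$ the family is robustly stable exactly when $r_c<r^*$, where

$$r^*=\frac{1-\int\hat A\,d\tau}{\int\sqrt{1+\tau^2}\,d\tau}.$$

At $r_c=r^*$ the upper bound has a root at zero, so the condition is necessary.

For sufficiency, let $\omega>0$, and put $x=\omega\bar\tau$ and $q=\sin x/x$. Since $1-|\cos|\ge\frac12\sin^2$,

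$$\int\tau\,(1-|\cos\omega\tau|)\,d\tau\ge\frac{\bar\tau^2}{8}(1-2q\cos x+q^2)\ge\frac{\bar\tau^2}{15}(1-q).$$

For $x\le\pi$, the last step follows from $q\ge\max\{0,\cos x\}$. For $x\ge\pi$, it follows from $1-2q\cos x\geq1-1/\pi>2/3$ and $|q|\le1/4$.

In both cases $\bar\tau\in\{2,5\}$ we have $r^*\bar\tau/15>0.0267\ge-\hat A>0$. Hence, for all $\omega$,

$$\int r^*\sqrt{1+\tau^2}\,(1-|\cos\omega\tau|)\,d\tau\ge\int(-\hat A)(1-\cos\omega\tau)\,d\tau .$$

By (4) and the definition of $r^*$, this gives $\operatorname{Re}M_A(j\omega)<1$ for all $A\in\mathcal A$ whenever $r_c<r^*$. The family is then robustly stable.

| $\bar\tau$ | 2 | 5 |
|---|---|---|
| Morales-Sánchez & Melchor-Aguilar (2013), affine kernels only | 0.1439 | 0.0219 |
| Taghavian (2020) | 0.16 | 0.035 |
| Small-gain bound $\int(\lvert\hat A\rvert+R)\,d\tau<1$ | 0.3203… | 0.0627… |
| Exact radius $r^*$ | 0.3557… | 0.0810… |

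**Table 1:** Certified and exact values of $r_c$. The first two rows are as reported in Taghavian (2020).

## 6. Conclusion

For arbitrary integrable bounds, square-wave kernels determine robust stability, the worst spectral abscissa, and the range of uncertainty over which the roots stay off the imaginary axis. No smaller set of patterns decides robust stability for all bounds. For rational splines, the algorithm returns the number of unstable roots of every hyperbolic family, and hyperbolicity is decidable when the radius is piecewise constant. The cost of the algorithm is exponential in the dimension, and Theorem 5 rules out a polynomial-time exact test unless P = NP. We leave open the decidability of the exactly marginal case when the radius is a spline of positive degree.
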